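\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}{Informal theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\eqdef}{\mathrel{\stackrel{\scriptscriptstyle\mathrm{def}}{=}}}

\title{Sharp Memory Guarantees for Noisy Looped Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A looped Boolean circuit is a perfect $\nu$-ary tree of gates that repeatedly reads the last $n$ symbols of a tape and writes one more. We determine how long it can remember its prompt when $\nu\ge3$ is odd and every gate evaluation fails with probability $\eps$. The answer changes at the classical threshold $\eps_\nu$ for noisy formulas, although the unrolled loop is far from a formula. Above the threshold, the longest possible memory is a whole number of tape lengths: it equals $(\lceil 1/(2\gamma)\rceil+o(1))n$ for an explicit $\gamma=\gamma(\nu,\eps)$, except at the jumps of this staircase. Recursive majority attains this value. Below the threshold, the longest possible memory is $\exp(\Theta(n))$, and recursive majority falls short of it. In the same range, a looped circuit can carry out any computation on $n^c$ bits reliably for $\exp(n^c)$ steps.
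\end{abstract}

\section{Introduction}

A system that reasons in many steps works mostly from its own earlier outputs. Once the prompt has left the context window, the system knows about it only through what it has written since, and each of those symbols may be wrong. Further steps give it a chance to correct these errors, but they also introduce new ones. This leads to the question studied here:
\begin{center}
\emph{``For how many steps can an unreliable reasoning loop remember what it was asked?''}
\end{center}

\paragraph{The looped circuit viewpoint.}
Kratsios, Livieri and Neuman \cite{KLN} model iterative reasoning by a perfect tree of Boolean gates attached to a shifting tape. They study probes that try to infer the gates. In their work the probe is uncertain and the computation is exact. We keep their architecture and put the uncertainty in the computation. The resulting question limits every probe, because no later observation can recover a prompt that the loop has forgotten.

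\paragraph{Why is this not a question about formulas?}
The study of noisy gates began with von Neumann \cite{vN}. For formulas of odd fan-in $\nu$, the exact tolerable noise $\eps_\nu$ was found by Hajek and Weller \cite{HW} and by Evans and Schulman \cite{ES03}; for example, $\eps_3=1/6$. Their impossibility proofs use the independence of the inputs to each gate. In a loop, each output is read $n$ times, and this independence fails. For circuits with fan-out, the best general impossibility bound we know requires $\nu(1-2\eps)^2<1$ \cite{ES99}, which for $\nu=3$ means $\eps>0.211\ldots$. It leaves open whether feedback helps between $1/6$ and $0.211$. We close this gap for looped circuits and find the memory time on both sides of the threshold.

\subsection{Problem formulation}

\paragraph{Model of noisy iterative reasoning.}
Fix an odd $\nu\ge3$ and $\eps\in(0,1/2)$. Take the perfect $\nu$-ary tree of height $h$, with its $n\eqdef\nu^h$ leaves numbered from left to right. A \emph{configuration} $\C$ assigns an arbitrary gate $\g_v:\{\pm1\}^\nu\to\{\pm1\}$ to each internal node $v$. The \emph{prompt} is $(X_0,X_{-1},\dots,X_{1-n})\in\{\pm1\}^n$.

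In round $t\ge1$, leaf $i$ receives $X_{t-i}$ and the tree is evaluated. Each gate output is negated with probability $\eps$, independently over gates and rounds. The root writes $X_t$. The \emph{active tape} $\X_t\eqdef(X_t,\dots,X_{t-n+1})$ is then a Markov chain. We call $n$ consecutive rounds a \emph{lap}.

\begin{remark}[Scope and modeling choices]
At $\eps=0$ this is the read--shift--write model of \cite{KLN}, which is all that we use from that paper. Storage on the tape is noiseless. Cells beyond position $n$ are never read again, so we do not count them as memory. The configuration may be chosen with knowledge of $\eps$.
\end{remark}

\subsection{Overview and informal theorem}

\paragraph{Main contribution.}
We optimize the memory time over all configurations and prompts (Theorem~\ref{thm:main}). We also show that below the threshold the loop can compute as well as remember (Theorem~\ref{thm:compute}).

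\begin{informal}
If $\eps>\eps_\nu$, every looped circuit forgets its prompt after an explicit, constant number of laps, and this number is sharp. If $\eps<\eps_\nu$, the best looped circuit remembers for $\exp(\Theta(n))$ rounds, and any polynomial-space computation can be run reliably on a looped circuit of polynomial size.
\end{informal}

\paragraph{Secondary (technical) contributions.}
We bound the sum, and the sum of squares, of the worst-case sensitivities of an arbitrary noisy tree. These bounds apply to dependent inputs. We also construct a clock for a noisy shift register that does not drift, even though the same gates are used in every round.

\paragraph{Organization.}
Section~\ref{s:prelim} fixes notation, Section~\ref{s:main} states the results, and Section~\ref{s:disc} discusses them and their proofs. The appendices contain the full arguments.

\section{Preliminaries}\label{s:prelim}

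All limits are taken as $h\to\infty$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $\nu$, $\eps$ and other fixed parameters, but never on $h$ or $\C$. We put $\rho\eqdef1-2\eps$.

\paragraph{Mean values on a noisy tree.}
We identify a gate $\g$ with its multilinear extension to $[-1,1]^\nu$; its first and second partial derivatives are at most $1$ in absolute value. On independent inputs with means $\uu$, the noisy gate has mean $\rho\g(\uu)$. Given the leaves, disjoint subtrees are independent. Composing the maps $\rho\g_v$ therefore gives the conditional mean of each node, which we call its \emph{value}. The value of the root is a function $F:[-1,1]^n\to[-\rho,\rho]$.

We may thus generate the chain from independent uniform variables $U_t\in[0,1]$ by
\begin{equation}\label{eq:update}
X_t=+1\quad\Longleftrightarrow\quad U_t<\tfrac12\big(1+F(\X_{t-1})\big).
\end{equation}
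In the \emph{synchronous coupling}, two copies use the same $U_t$. Whatever the tape contains, $U_t<\eps$ forces the output $+1$ and $U_t>1-\eps$ forces $-1$.

Put $\xi_t\eqdef X_t-F(\X_{t-1})$ for $t\ge1$ and $\xi_t\eqdef0$ for $t\le0$. These are martingale differences bounded by $2$. For a fixed set $J$ of $m$ times, Azuma's inequality gives
\begin{equation}\label{eq:azuma}
\PP\Big(\Big|\frac1m\sum_{t\in J}\xi_t\Big|>\frac\beta2\Big)\le2e^{-\beta^2m/32}.
\end{equation}

\paragraph{The majority gate.}
Let $S$ be a sum of $\nu$ independent uniform signs, and define
\[
I=I_\nu\eqdef\E|S|=\frac{\nu}{2^{\nu-1}}\binom{\nu-1}{(\nu-1)/2},
\qquad \lambda\eqdef\rho I,
\qquad \eps_\nu\eqdef\frac12-\frac1{2I}.
\]
Thus $\lambda>1$ exactly when $\eps<\eps_\nu$. From $I_1=1$ and $I_{\nu+2}/I_\nu=1+1/(\nu+1)$, induction gives
\begin{equation}\label{eq:I}
I^4\ge\nu.
\end{equation}

The derivative $\partial_i\Maj(\uu)$ is the probability that the other inputs are tied. Hence the odd function $f(u)\eqdef\rho\Maj(u,\dots,u)$ satisfies $f'(u)=\lambda(1-u^2)^{(\nu-1)/2}$. It is increasing, it is strictly concave on $[0,1]$, and $|f(u)|\le\lambda|u|$. If $\lambda>1$, it has a unique positive fixed point $u_*<1$. In that case $f(u)\ge u$ on $[0,u_*]$ and $f'(u_*)<1$, so the iterates $f^j(u)$ converge geometrically to $u_*$ for each $u\in(0,1]$.

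\section{Setup and main result}\label{s:main}

Write $\PP_{\mathbf x}$ for the law of the chain with prompt $\mathbf x$. Define
\[
\Delta_\C(t)\eqdef\max_{\mathbf x,\mathbf y}\big\|\PP_{\mathbf x}(\X_t\in\cdot)-\PP_{\mathbf y}(\X_t\in\cdot)\big\|_{\mathrm{TV}},
\qquad
T(\C)\eqdef\min\{t:\Delta_\C(t)\le\tfrac12\},
\qquad
T^*\eqdef\max_\C T(\C).
\]
As for every Markov chain, $\Delta_\C$ is nonincreasing and submultiplicative. It bounds the advantage of any probe that tries to distinguish two prompts from $\X_t$ and all gate outputs in all later rounds. Let $\C_{\Maj}$ be the configuration with majority at every node. A \emph{projection} is a gate that returns one of its inputs.

\begin{theorem}[Main result]\label{thm:main}
Fix an odd $\nu\ge3$ and $\eps\in(0,1/2)$. There is $c>0$ such that the following hold for large $h$.
\begin{enumerate}
\item[(i)] Suppose $\eps>\eps_\nu$. Put $\gamma\eqdef\log_\nu(1/\lambda)$ and $k\eqdef\lfloor1/(2\gamma)\rfloor+1$. Every configuration satisfies
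\[
\Delta_\C(kn)\lesssim n^{(1-2k\gamma)/4}=o(1).
\]
Conversely, $\Delta_{\C_{\Maj}}(\lfloor sn\rfloor)\to1$ for every fixed $0\le s<\lceil1/(2\gamma)\rceil$. If $1/(2\gamma)$ is not an integer, then
\[
T^*=\Big(\Big\lceil\frac1{2\gamma}\Big\rceil+o(1)\Big)n.
\]
\item[(ii)] If $\eps<\eps_\nu$, then $T^*=\exp(\Theta(n))$. Some configuration of majorities and projections has $\Delta_\C(\lfloor e^{cn}\rfloor)\ge1-e^{-cn}$.
\item[(iii)] If $\eps<\eps_\nu$, then $T(\C_{\Maj})\le\exp(n^{1-c})$.
\end{enumerate}
\end{theorem}

Call $\Psi:\{\pm1\}^K\to\{\pm1\}^K$ \emph{$D$-local} if each output coordinate depends on at most $D$ input coordinates. One step of a Turing machine on a bounded tape is such a map, with $K$ proportional to the space used and $D$ depending only on the machine.

\begin{theorem}[Reliable reasoning]\label{thm:compute}
Fix an odd $\nu\ge3$, $\eps\in(0,\eps_\nu)$ and $D$. There is $c>0$ with the following property for large $h$. For every $K\le n^c$ and every $D$-local $\Psi$, there are a configuration, a positive integer $R\le n^2$, an encoding of states $\mathbf z\in\{\pm1\}^K$ as prompts, and a decoder $\operatorname{Dec}$ such that, for every $\mathbf z$,
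\[
\PP\big(\operatorname{Dec}(\X_{\ell R})=\Psi^\ell(\mathbf z)\text{ for all integers }0\le\ell\le e^{n^c}\big)\ge1-e^{-n^c}.
\]
Each coordinate of $\operatorname{Dec}$ is a majority vote along an arithmetic progression of tape cells.
\end{theorem}

\section{Interpretation and proof strategy of main theorem}\label{s:disc}

\paragraph{Why memory comes in whole laps.}
Above the threshold, a passage through the tree multiplies the surviving bias by about $\lambda^h=n^{-\gamma}$. A symbol can wait for at most one lap between passages, so the symbols written in lap $j$ have bias about $n^{-j\gamma}$. A tape of length $n$ reveals this bias as long as it exceeds $n^{-1/2}$. For $\nu=3$, the optimal memory is one lap at $\eps=1/3$, two laps at $\eps=1/4$, and six laps at $\eps=1/5$.

\paragraph{Why majority stops being optimal.}
Below the threshold, recursive majority corrects errors at every scale. It therefore also completes a sparse, Cantor-like set of wrong symbols to a wrong consensus. The configuration in part (ii) first lets the signal fade through many noisy projections. Almost all of its majority gates then act linearly, so overturning the memory requires a deviation on a constant fraction of the tape.

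\paragraph{Limitations and future directions.}
We do not treat the critical value $\eps=\eps_\nu$. The mean-field Ising model \cite{LLP} suggests a memory of $n^{3/2+o(1)}$ there, but we have no proof. When $1/(2\gamma)$ is an integer, our bounds differ by one lap. Even fan-in also remains open, because Proposition~\ref{prop:gate} uses that $S$ never vanishes. For $\nu=2$ the natural candidate threshold is the formula threshold $(3-\sqrt7)/4$ of \cite{EP,Unger}.

\subsection{A sensitivity-based proof strategy}

The closest earlier work on memory is that of Makur, Mossel and Polyanskiy \cite{MMP}. They find the threshold $\eps_\nu$ for broadcasting a bit with majority gates on random layered graphs, and they give constructions from expanders. Here the wiring is prescribed and repeats in every round, and the impossibility result must cover all gates. Long memory through majority votes over the past appears in the work of Bramson and Kalikow \cite{BK}, where the vote itself is computed exactly. G\'acs \cite{Gacs} obtains reliable computation in one-dimensional cellular automata at sufficiently small noise.

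Several ingredients are borrowed. Inequality \eqref{eq:gate1} is an infinitesimal form of the comparison with majority in \cite{HW,ES03}. Counting disagreements in a coupling is Dobrushin's method \cite{Dob}, and using squared differences of transition probabilities is in the spirit of Johansson and \"Oberg \cite{JO}. The Fourier estimate in part (ii) is the usual one for random Cayley graphs \cite{AR}. Alternating logic with restoring layers is von Neumann's idea \cite{vN}.

\paragraph{Insights from the proofs.}
\begin{itemize}
\item[\bf Step 1:] Above the threshold, the value of a high node hardly depends on the leaves. A contraction at one reference input therefore extends to all inputs, at the cost of a constant factor (Lemma~\ref{lem:sens}).
\item[\bf Step 2:] A coupling alone would have to wait until the bias is below $1/n$. We couple for $k-1$ laps and use relative entropy on the last one, which only needs a bias below $n^{-1/2}$.
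\item[\bf Step 3:] Below the threshold, projections select tape cells and majority gates average them (Lemma~\ref{lem:linear}). Random selections give exponential memory. Selections along residue classes preserve periodic sequences, and the Chinese remainder theorem combines these into a clock.
\end{itemize}

\appendix

\section{Supplementary preliminaries on noisy trees}

Define the worst-case sensitivity to leaf $i$ by $c_i\eqdef\sup_{\uu\in[-1,1]^n}|\partial_iF(\uu)|$.

\begin{lemma}\label{lem:sens}
Suppose $\lambda<1$, and put $\theta\eqdef\lambda^h=n^{-\gamma}$. Every configuration satisfies
\[
\sum_{i=1}^nc_i\lesssim\theta
\qquad\text{and}\qquad
\sum_{i=1}^nc_i^2\lesssim\theta^2n^{-1/2}.
\]
\end{lemma}

The proof rests on two inequalities for a single gate.

\begin{proposition}\label{prop:gate}
Suppose $\lambda\le1$. For every gate $\g$ and every $\uu\in[-1,1]^\nu$, the function $G=\rho\g$ satisfies
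\begin{align}
\sum_i|\partial_iG(\uu)|\,(1-|u_i|)&\le\lambda\big(1-|G(\uu)|\big),\label{eq:gate1}\\
\sum_i|\partial_iG(\uu)|^2(1-u_i^2)&\le\rho^2\big(1-G(\uu)^2\big).\label{eq:gate2}
\end{align}
\end{proposition}

\begin{proof}
Take $\operatorname{sign}(0)=1$. Let $\sigma_1,\dots,\sigma_\nu$ be independent uniform signs with sum $S$. Independently for each $i$, let input $i$ equal $\operatorname{sign}(u_i)$ with probability $|u_i|$, and $\operatorname{sign}(\partial_i\g(\uu))\sigma_i$ otherwise. These inputs are independent with means $\uu$. By multilinearity, the noiseless output $Z$ satisfies
\[
\E Z=\g(\uu),\qquad \E[Z\sigma_i]=|\partial_i\g(\uu)|(1-|u_i|).
\]
Put $s=\operatorname{sign}(\g(\uu))$. Since $\nu$ is odd, $|S|\ge1\ge\lambda$, so $|S+s\lambda|=|S|+s\lambda\operatorname{sign}(S)$. Therefore
\[
\sum_i|\partial_i\g(\uu)|(1-|u_i|)+\lambda|\g(\uu)|=\E[Z(S+s\lambda)]\le\E|S+s\lambda|=I.
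\]
Multiplying by $\rho$ gives \eqref{eq:gate1}.

The centered inputs are orthogonal. The $i$th has variance $1-u_i^2$ and covariance $(1-u_i^2)\partial_i\g(\uu)$ with $Z$. Bessel's inequality gives $\sum_i|\partial_i\g(\uu)|^2(1-u_i^2)\le1-\g(\uu)^2\le1-G(\uu)^2$, and \eqref{eq:gate2} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Regard the value of a node of height $j\ge1$ as a function of the values at height $1$, each ranging over $[-\rho,\rho]$. By the chain rule and \eqref{eq:gate1}, its gradient has $\ell^1$-norm at most $\lambda^{j-1}/(1-\rho)$. The value of the node therefore varies by $O(\lambda^j)$ over all leaf inputs. This also holds trivially for $j=0$.

Let $\bar u_v$ be the value of $v$ when every leaf is $0$. For a child $w$ of a node $v$ of height $j$, let $b_{vw}$ be the supremum, over all leaf inputs, of $|\rho\,\partial_w\g_v|$ evaluated at the values of the children. By the previous paragraph, $b_{vw}$ exceeds the same quantity at the reference values $\bar u$ by $O(\lambda^j)$. Since $|\bar u_v|\le\rho$, Proposition~\ref{prop:gate} gives a constant $C$ such that
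\begin{align*}
\sum_wb_{vw}(1-|\bar u_w|)&\le\lambda(1+C\lambda^j)(1-|\bar u_v|),\\
\sum_wb_{vw}^2(1-\bar u_w^2)&\le\rho^2(1+C\lambda^j)(1-\bar u_v^2).
\end{align*}
Now $c_i$ is at most the product of the $b_{vw}$ along the path to leaf $i$. Also $\bar u=0$ at the leaves, and $\prod_j(1+C\lambda^j)<\infty$. Iterating the two inequalities gives $\sum c_i\lesssim\lambda^h$ and $\sum c_i^2\lesssim\rho^{2h}$. Finally, $\rho^{2h}=\theta^2I^{-2h}\le\theta^2n^{-1/2}$ by \eqref{eq:I}.
\end{proof}

Below the threshold, we use instead that a majority tree amplifies weak signals linearly.

\begin{lemma}\label{lem:linear}
Suppose $\lambda>1$. There is $C_*$ such that, for every $b$, a majority tree of height $b$ whose input values lie in $[-\delta,\delta]\subset[-1,1]$ and have average $\mu$ has root value within $C_*(\lambda^b\delta)^3$ of $\lambda^b\mu$.
\end{lemma}

\begin{proof}
By monotonicity, the values at height $j$ are bounded in absolute value by $f^j(\delta)\le\lambda^j\delta$. Majority is an odd symmetric polynomial, so $\rho\Maj(\uu)=\frac\lambda\nu\sum_iu_i+O(\|\uu\|_\infty^3)$. The average $\mu_j$ of the values at height $j$ thus satisfies $|\mu_{j+1}-\lambda\mu_j|\lesssim(\lambda^j\delta)^3$. Hence
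\[
|\mu_b-\lambda^b\mu|\lesssim\sum_{j<b}\lambda^{b-j-1}(\lambda^j\delta)^3\lesssim(\lambda^b\delta)^3.\qedhere
\]
\end{proof}

\section{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), upper bound]
Couple two chains $X,Y$ with arbitrary prompts synchronously. Let $D_t\eqdef\mathbf 1\{X_t\ne Y_t\}$ and $Z_t\eqdef\sum_ic_iD_{t-i}$. For $t\ge1$, the conditional probability of a disagreement given the past is
\begin{equation}\label{eq:dis}
\pi_t=\tfrac12|F(\X_{t-1})-F(\Y_{t-1})|\le Z_t.
\end{equation}
Let $a_\ell$ and $b_\ell$ be the suprema of $\E Z_t$ and $(\E Z_t^2)^{1/2}$ over $t>(\ell-1)n$. Lemma~\ref{lem:sens} gives $a_1,b_1\lesssim\theta$. For $\ell\ge1$ and $t>\ell n$, write
\[
Z_t=\sum_ic_i\pi_{t-i}+\sum_ic_i(D_{t-i}-\pi_{t-i}).
\]
The variables $D_{t-i}-\pi_{t-i}$ are centered and orthogonal, with variances at most $a_\ell$. By Lemma~\ref{lem:sens},
\[
a_{\ell+1}\lesssim\theta a_\ell,\qquad b_{\ell+1}\lesssim\theta b_\ell+\theta n^{-1/4}\sqrt{a_\ell}.
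\]
Induction up to the constant $k$ yields
\begin{equation}\label{eq:moments}
a_\ell\lesssim\theta^\ell,\qquad b_\ell\lesssim\theta^\ell+n^{-1/4}\theta^{\ell/2}\qquad(\ell\le k).
\end{equation}

Let $t_0=(k-1)n$ and condition on $(\X_{t_0},\Y_{t_0})$. Let $Q$ and $Q'$ be the laws of the next $n$ outputs from these two tapes. After any common sequence of $s-1$ new outputs, the conditional means of the next output differ by at most $2\sum_{i\ge s}c_iD_{t_0+s-i}$. The relative entropy between signs with means $u,u'\in[-\rho,\rho]$ is at most their $\chi^2$-divergence, and hence at most $(u-u')^2/(1-\rho^2)$. The chain rule for relative entropy and \eqref{eq:moments} give
\[
\E\,\mathrm{KL}(Q\|Q')\lesssim\sum_{s=1}^n\E Z_{t_0+s}^2\le nb_k^2\lesssim n\theta^{2k}+\sqrt n\,\theta^k\lesssim n^{1/2-k\gamma},
\]
where the last step uses $k\gamma>1/2$. These $n$ outputs make up the whole tape at time $kn$. Convexity of total variation and Pinsker's inequality now give $\Delta_\C(kn)\lesssim n^{(1-2k\gamma)/4}$.
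\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), lower bound]
Put $r=\lceil1/(2\gamma)\rceil-1$, so that $r\gamma<1/2$. If $r=0$, the claim holds because $X_0$ stays on the tape through time $n-1$. Assume $r\ge1$ and fix $\eta\in(0,1/2)$. Use $\C_{\Maj}$, start $X$ from all $+1$ and $Y$ from all $-1$, and couple them synchronously. Since $F$ is increasing, $X_t\ge Y_t$ for all $t$. Let $d_t\eqdef\PP(X_t\ne Y_t)$.

Suppose the values at height $1$ lie in $[-\rho,\rho]$. A gate of height $j\ge2$ then has inputs bounded by $\min\{\rho,\lambda^{j-1}\}$ in absolute value. Each derivative of $\rho\Maj$ at such inputs is at least $\rho\eps^{\nu-1}$, and it equals $\lambda/\nu+O(\lambda^j)$. Multiplying along a path, the derivative of the root with respect to each value at height $1$ is $\gtrsim(\lambda/\nu)^h=\theta/n$. Consequently, for $t\ge1$,
\begin{equation}\label{eq:blocks}
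d_t\gtrsim\frac\theta n\sum_B\PP\big(\Maj(X_B)\ne\Maj(Y_B)\big),
\end{equation}
where $B$ runs over the $n/\nu$ blocks of times read by the bottom gates in round $t$.

If $B$ lies in the prompt, the probability in \eqref{eq:blocks} is $1$. If its earliest time is $s\ge1$, the probability is at least $\eps^{\nu-1}d_s$, since after a disagreement at $s$ the next $\nu-1$ uniforms can force the same tied pattern in both chains. At most one block is of neither kind. We claim that, for each fixed $\ell\ge0$,
\begin{equation}\label{eq:bias}
d_t\gtrsim\theta^\ell\qquad\text{for }-n<t\le\ell(1-\eta)n.
\end{equation}
This is clear for $t\le0$, and so for $\ell=0$. If $1\le t\le(\ell+1)(1-\eta)n$, at least $\eta n/\nu-O(1)$ blocks have their earliest time in the range of \eqref{eq:bias}. Thus \eqref{eq:blocks} gives the inductive step.

Let $t_1=\lfloor(r+1)(1-\eta)n\rfloor$, and let $J$ be the set of times in $(t_1-n,\,r(1-\eta)n]$. Then $\#J\ge\eta n-1$, and $H\eqdef\sum_{t\in J}X_t$ is a function of $\X_{t_1}$. By \eqref{eq:bias}, its means under the two prompts differ by $2\sum_{t\in J}d_t\gtrsim n^{1-r\gamma}$.

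To bound the variance of $H$, take two histories that differ only in their last symbol and continue them synchronously. By \eqref{eq:dis}, the expected number $N$ of disagreements up to time $t_1$ satisfies $N\le1+N\sum_ic_i$. For large $h$, Lemma~\ref{lem:sens} gives $N\le2$. The Doob martingale of $H$ along $X_1,\dots,X_{t_1}$ therefore has increments at most $4$, so $\operatorname{Var}H\le16t_1\lesssim n$ under either prompt.

Since $n^{1-r\gamma}/\sqrt n\to\infty$, Chebyshev's inequality gives $\Delta_{\C_{\Maj}}(t_1)\to1$. As $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
In the synchronous coupling, each new output agrees with conditional probability at least $2\eps$. Hence $\Delta_\C(n)\le1-(2\eps)^n$, and submultiplicativity gives $T^*\le n\lceil(2\eps)^{-n}\rceil$.

\emph{The configuration.}
Let $a$ be the largest integer such that $\Lambda\eqdef\rho^a\lambda^{h-a}=\lambda^hI^{-a}$ is at least $8$. Then $\Lambda<8I$. Since $1<\lambda<I$, both $a$ and $h-a$ grow linearly in $h$. Use projections in the bottom $a$ levels and majority above them. Each node of height $a$ then has value $\rho^a$ times one chosen leaf below it, which we call its \emph{tap}.

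Fix $\beta\in(0,1/4)$ with $64C_*\beta^2\le1$, and then fix $L$ with $C_*(8I\lambda^{-L})^2\le\beta/2$. Each of the $\nu^L$ nodes $v$ of depth $L$ lies above an interval $J_v$ of $w\eqdef n/\nu^L$ leaves. This interval contains a set $A_v$ of $m\eqdef\nu^{h-a-L}$ taps, and $m$ is at least a fixed positive power of $n$. We have the implication
\begin{equation}\label{eq:amp}
\text{the input averages at least $\beta$ on every $A_v$}\quad\Longrightarrow\quad F\ge3\beta.
\end{equation}
Indeed, by Lemma~\ref{lem:linear} each $v$ then has value at least $\Lambda\lambda^{-L}\beta-C_*(\Lambda\lambda^{-L})^3\ge4\beta\lambda^{-L}$. Monotonicity and the same lemma give $F\ge f^L(4\beta\lambda^{-L})\ge4\beta-C_*(4\beta)^3\ge3\beta$.

\emph{Choice of taps.}
Choose each tap uniformly and independently among its $\nu^a$ possible leaves. Put $\kappa_v\eqdef\mathbf 1_{A_v}/m-\mathbf 1_{J_v}/w$. At each frequency $\omega$, the Fourier transform $\widehat\kappa_v(\omega)=\sum_j\kappa_v(j)e^{\mathrm{i}j\omega}$ is an average of $m$ independent centered terms of modulus at most $2$. It is also $2n$-Lipschitz in $\omega$. Hoeffding's inequality on a grid of $n^2$ frequencies shows that, for large $h$, some choice of taps satisfies $\sup_\omega|\widehat\kappa_v(\omega)|\le m^{-1/4}$ for all $v$. Fix that choice.

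The rounds in an interval $J$ of $w$ times read at most $2n$ symbols. For any values of these symbols, Parseval's identity gives
\[
\sum_{s\in J,\ s\ge1}\Big|\sum_j\kappa_v(j)X_{s-j}\Big|^2\le2nm^{-1/2}.
\]
Thus, in all but $2\nu^L\beta^{-2}nm^{-1/2}=o(w)$ rounds of $J$, the input averages on $A_v$ and $J_v$ differ by at most $\beta$ for every $v$.

\emph{Persistence.}
Start from all $+1$. Let $\mathcal H_t$ be the event that $X$ averages at least $2\beta$ on every interval of $w$ times in $(-n,t]$. Clearly $\mathcal H_0$ holds. Suppose that $\mathcal H_{t-1}$ holds and that $\xi$ averages at least $-\beta/2$ on $J=(t-w,t]$. By \eqref{eq:amp} and the choice of taps, $X_s-\xi_s\ge3\beta$ for all but $o(w)$ times $s\in J$, and $X_s-\xi_s\ge-1$ always. So $X$ averages at least $3\beta-o(1)-\beta/2\ge2\beta$ on $J$, and $\mathcal H_t$ holds.

By \eqref{eq:azuma}, $\PP(\mathcal H_t)\ge1-2te^{-\beta^2w/32}$. On $\mathcal H_t$ the tape has positive sum. Since $F$ is odd, the all $-1$ prompt gives a negative sum with at least the same probability. Therefore $\Delta_\C(t)\ge1-4te^{-\beta^2w/32}$, which proves the claim because $w=n/\nu^L$.
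\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix $L$ with $f^L(u_*/2)-4\rho^L\ge u_*/2$. Put $B=\nu^L$ and $r=\lfloor h/(2L)\rfloor$. Let $A$ consist of the times in $[1,2n]$ whose base-$B$ digits in positions $0,\dots,r-1$ are all nonzero. Then $\#A=2n(1-1/B)^r\lesssim n^{1-c_1}$ for some $c_1>0$. Suppose that $U_t<\eps$ for all $t\in A$, so that $X_t=+1$ on $A$ for every prompt.

We claim the following for $0\le j\le r$. If the digits in positions $j,\dots,r-1$ are nonzero throughout an interval of $B^j$ times in $[1,2n]$, then the majority tree of height $jL$ has value at least $u_*/2$ on that interval. This is clear for $j=0$.

For the inductive step, split an interval of $B^{j+1}$ times into $B$ subintervals of length $B^j$. The times whose digit $j$ vanishes form a single arc of length $B^j$ modulo $B^{j+1}$, so they meet at most two subintervals. All other subintervals have value at least $u_*/2$. Each input of a tree of height $L$ has sensitivity at most $\rho^L$. The value on the whole interval is therefore at least $f^L(u_*/2)-4\rho^L\ge u_*/2$, which proves the claim.

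Taking $j=r$, in every round $t\in(n,2n]$ all nodes of height $rL$ have values in $[u_*/2,1]$. The root value then lies in $[f^{h-rL}(u_*/2),f^{h-rL}(1)]$, a fixed interval of length $O(n^{-c_2})$ for some $c_2>0$. By \eqref{eq:update}, two synchronously coupled chains agree in such a round unless $U_t$ falls in a fixed interval of length $O(n^{-c_2})$. Hence, for some $c_3\in(0,1)$ and large $h$,
\[
\PP(\X_{2n}=\Y_{2n})\ge\eps^{\#A}\big(1-O(n^{-c_2})\big)^n\ge\exp(-n^{1-c_3}).
\]
Submultiplicativity gives $T(\C_{\Maj})\le2n\lceil\exp(n^{1-c_3})\rceil$, as required.
\end{proof}

\section{Proof of the reliable reasoning theorem}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
We first describe an intended tape, then a formula that maintains it, and then a noisy tree that evaluates the formula. We identify $+1$ with true.

\emph{The clock.}
Fix a small $\kappa\in(0,1/4)$, to be chosen below. Put $q=\lceil n^\kappa\rceil$ and $r=\lfloor1/\kappa\rfloor+1$. For large $h$ there are distinct primes $p_1,\dots,p_r\in[q,2q]$. Their product $M$ satisfies $100n\le M\lesssim n^{1+\kappa}$. By the Chinese remainder theorem there are integers $k_i$ with $\sum_ik_i/p_i\equiv1/M\pmod1$. For $\tau\in\mathbb Z$, with $\{\cdot\}$ denoting the fractional part, put
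\[
y_i(\tau)\eqdef\big\lfloor100r\,\{\tau k_i/p_i\}\big\rfloor,
\qquad
\vartheta(\tau)\eqdef\Big\{\frac1{100r}\sum_iy_i(\tau)\Big\}.
\]
Each $y_i$ has $O(1)$ binary digits and period $p_i$. Moreover, $\vartheta(\tau)$ is within $0.01$ of $\tau/M$ modulo $1$.

\emph{The intended tape.}
Assume $K\le n^{\kappa/2}$. Write $t=\tau P+j$ with $0\le j<P$, where $P=4K+O(1)\le q$ is even. Call $j$ the \emph{track} of $t$ and $s=\tau/M$ its \emph{phase}. We assign \emph{nominal} symbols as follows.
\begin{itemize}
\item Tracks $0,1,2$ hold $+1$, and all odd tracks $j\ge3$ hold $-1$.
\item Each binary digit of each $y_i(\tau)$ occupies one of the remaining tracks.
\item The other $2K$ tracks form two registers $\mathbf A$ and $\mathbf B$. Put $\mathbf z_\ell=\Psi^\ell(\mathbf z)$ for $\ell\ge0$, and $\mathbf z_{-1}=\mathbf z$. Register $\mathbf A$ holds $\mathbf z_\ell$ for $s\in[\ell-0.35,\ell+0.55]$. Register $\mathbf B$ holds $\mathbf z_\ell$ for $s\in[\ell+0.15,\ell+1.05]$. At other phases a register has no nominal symbols.
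\end{itemize}
A round of phase $s$ reads only times with phases in $[s-0.01,s]$. Every time in $(-n,0]$ has a nominal symbol, and these symbols form the prompt. Put $R=PM$, which is at most $n^2$ for large $h$. The decoder takes a majority vote on each track of $\mathbf A$. At time $\ell R$, this register nominally holds $\mathbf z_\ell$ throughout the active tape.

\emph{The formula.}
We use variables $[d,Q]$, with $Q\in\{P,Pp_1,\dots,Pp_r\}$ and $d$ a residue modulo $Q$. In round $t$, this variable equals $\sigma$ if every time $t-i$ with $1\le i\le n$ and $i\equiv d\pmod Q$ has nominal symbol $\sigma$. Otherwise it is undefined. Formulas are evaluated in three-valued logic: an AND with a false input is false, an OR with a true input is true, and in all other cases an undefined input makes the result undefined. Define
\[
\Phi\eqdef\bigvee_{j=0}^{P-1}\big([j,P]\wedge[j-1,P]\wedge[j-2,P]\wedge\Phi_j\big).
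\]
The first three variables of term $j$ read three cyclically consecutive tracks. If $t$ lies on track $j$, these are tracks $0,1,2$, and all three variables are true. Otherwise one of them reads a constant $-1$ track. Thus $\Phi$ evaluates to $\Phi_j$ on track $j$.

Within $\Phi_j$, we read a register track $j'$ by $[j-j',P]$. We read a track $j'$ holding a digit of $y_i$ by $[j-j',Pp_i]$, which by periodicity always equals that digit of $y_i(\tau)$. The predicates
\[
W_B\eqdef\big(\vartheta(\tau)\in[0.1,0.3)\big),\qquad W_A\eqdef\big(\vartheta(\tau)\in[0.6,0.8)\big)
\]
are therefore formulas of bounded size that are always defined. On a constant track, let $\Phi_j$ be that constant. On a clock track, let it read that same track. On the $i$th tracks of $\mathbf A$ and $\mathbf B$, respectively, let it be
\[
(W_A\wedge\Psi_i(\mathbf B))\vee(\neg W_A\wedge A_i)
\qquad\text{and}\qquad
(W_B\wedge A_i)\vee(\neg W_B\wedge B_i).
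\]

Whenever a time $t\ge1$ has a nominal symbol, $\Phi$ evaluates to it. Only the registers need checking.
\begin{itemize}
\item Consider $\mathbf A$ at $s\in[\ell-0.35,\ell+0.55]$. If $W_A$ holds, then $s\le\ell-0.19$. So $\ell\ge1$, and $\mathbf B$ nominally holds $\mathbf z_{\ell-1}$ throughout the tape. Otherwise $s\ge\ell-0.21$, and $\mathbf A$ nominally holds $\mathbf z_\ell$ throughout the tape.
\item Consider $\mathbf B$ at $s\in[\ell+0.15,\ell+1.05]$. If $W_B$ holds, then $s\le\ell+0.31$, and $\mathbf A$ nominally holds $\mathbf z_\ell$ throughout the tape. Otherwise $s\ge\ell+0.29$, and the same is true of $\mathbf B$.
\end{itemize}
After moving negations to the variables and padding with constants, $\Phi$ is a perfect binary AND/OR tree of depth $\log_2P+O(1)$.

\emph{Noisy logic.}
Put $\beta=\rho u_*/4$. Say that a node \emph{carries} $\sigma\in\{\pm1\}$ if $\sigma$ times its value is at least $\beta$. A constant gate carries its constant. A majority gate carries $\sigma$ if all its children do.

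Fix $L$ with $f^L(\beta)\ge\frac{11}{12}u_*$ and $f^L(1)\le\frac{13}{12}u_*$. Consider the gate that returns the majority $(x+y+z-xyz)/2$ of its first three inputs, and feed each of these from a majority tree of height $L$. If all inputs of two of the three trees carry $\sigma$, then, whatever enters the third, $\sigma$ times the output value is at least
\[
\rho\Big(\frac{u_*+u_*^3}2-\frac{3u_*}{12}\Big)\ge\beta.
\]
Feeding one tree with the constant $-1$ or $+1$ therefore implements three-valued AND or OR in $L+1$ levels. Each input of the other two trees receives its own copy of the relevant subformula.

\emph{Noisy reading.}
Let $a$ be the least integer with $\nu^a\ge2q^2$. Fix $\Lambda_0>0$ with $C_*(\lambda\Lambda_0)^2\le\beta/4$. Let $b$ be the least integer with $\Lambda\eqdef\rho^a\lambda^b\ge\Lambda_0$, so that $\Lambda<\lambda\Lambda_0$.

A \emph{reader} for $[d,Q]$ has $a$ levels of projections followed by $b$ levels of majority. Each of its nodes of height $a$ taps a leaf with index $i\equiv d\pmod Q$. Such a leaf exists wherever the reader is placed, because $Q\le\nu^a$. A reader has $\nu^b\ge n^{c'}$ taps, for some $c'\in(0,1/2)$.

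If $\sigma$ times the average over the taps is at least $\beta/2$, Lemma~\ref{lem:linear} shows that $\sigma$ times the reader's value is at least $\Lambda\beta/2-C_*\Lambda^3\ge\Lambda_0\beta/4$. A majority tree of bounded height over such readers then carries $\sigma$. Negating its top gate implements a negated variable.

Together these constructions implement $\Phi$ in height
\[
a+b+(L+1)\log_2P+O(1)\le C\kappa h+O(1),
\]
where $C$ depends only on $\nu$ and $\eps$. Choose $\kappa<1/(2C)$. For large $h$, fill the remaining upper levels with majority gates over copies of this subtree. This completes the configuration.

\emph{Reliability.}
Let $\mathcal E$ be the event that, up to time $Re^{n^c}$, the average of $\xi$ has absolute value at most $\beta/2$ on every set of times tapped by a reader and on every set of times polled by the decoder. There are at most $2n$ such sets per round, each of size at least $n^{c'}$. If $c<\min\{c',\kappa/2\}$, then \eqref{eq:azuma} gives $\PP(\mathcal E)\ge1-e^{-n^c}$ for large $h$.

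On $\mathcal E$, we claim that $\sigma(X_t-\xi_t)\ge\beta$ at every time $t\le Re^{n^c}$ with nominal symbol $\sigma$. This holds in the prompt. Suppose it holds before round $t$. For every variable with a defined value $\sigma'$ in that round, $\sigma'$ times the tap average of each of its readers is at least $\beta/2$. Every copy of a defined subformula therefore carries its truth value. Since $\Phi$ evaluates to $\sigma$, the root carries $\sigma$, which is the claim at time $t$.

Finally, on $\mathcal E$ every average polled by the decoder at a time $\ell R\le Re^{n^c}$ has the sign of its nominal symbol. Hence $\operatorname{Dec}(\X_{\ell R})=\mathbf z_\ell$.
\end{proof}

\end{document}
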